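# Semiconvex Functions as Maxima of Smooth Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Duda and Zajíček. Let $X$ be a Banach space with an equivalent norm whose modulus of smoothness is of power type $1+\beta$, where $0<\beta\le 1$. Let $\varphi$ be a modulus, and assume that $\beta=1$ or that $\varphi(t)/t^\beta$ is nonincreasing. Then a real function on an open convex subset of $X$ is semiconvex with a multiple of $\varphi$ if and only if it is a maximum of differentiable functions whose derivatives have a common multiple of $\varphi$ as a modulus of continuity. The proof rests on one identity and one sum of rescaled bump functions, and it uses no concave modulus. It gives the Lipschitz version of the theorem on unbounded sets as well.

*Keywords:* Semiconvex function, general modulus, suprema of smooth functions, bump function

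*Mathematics Subject Classification:* Primary 26B25; Secondary 46T20

## 1. Introduction

A continuous convex function can be described by an inequality, by its subgradients, or as a supremum of affine functions. Semiconvex functions are defined by allowing an error in the inequality, measured by a modulus $\varphi$ (Definition 2.1). It is natural to ask for a description by suprema that keeps track of this modulus.

**Question.** Are the functions that are semiconvex with a multiple of $\varphi$ exactly the finite suprema of families of differentiable functions whose derivatives are uniformly continuous with a common multiple of $\varphi$?

Results of this type in $\mathbb R^n$ were obtained in [2, Theorem 3.4.2] and [3]. The main theorem of Duda and Zajíček [6, Theorem 5.8] answers the question positively in spaces with an equivalent norm whose modulus of smoothness is of power type $1+\beta$. It covers every $\varphi$ if $\beta=1$, and $\varphi(t)=t^\alpha$ if $0<\alpha\le\beta$. For bounded domains it also has a version for Lipschitz functions. *The purpose of this note is to give a simpler proof of the whole theorem* (see Theorem 4.3).

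As in [6], we support $f$ at a point $a$ by a function $f(a)+p_a(x-a)-g(x-a)$, where $p_a$ is a subgradient and $g$ is smooth. The proof in [6] takes $p_a$ from a theorem of Rolewicz [11] and constructs $g$ in two stages.

(A) The modulus is replaced by a concave one, $\tilde\varphi$. This occupies [6, Lemma 2.8 and Section 3], and it relies on local Lipschitz continuity of semiconvex functions, Dini's theorem on Dini derivatives, and Stechkin's lemma on concave majorants.

(B) The derivative of $x\mapsto\int_0^{\|x\|}\tilde\varphi$ is estimated, and the modulus is truncated in the Lipschitz case [6, Lemmas 5.3 and 5.4].

Azagra and Mudarra [1] later gave another treatment of the function in (B), which in Hilbert spaces goes through Fenchel duality; see also [4]. These papers assume a concave modulus from the start, so they do not replace (A). We know of no earlier proof of the theorem that avoids these two stages.

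We use neither of them. In place of (A), the identity (5) shows that the best modulus $\omega$ in the subgradient inequality satisfies $\omega(2t)\le 2\omega(t)$. In place of (B), we fix one bump function $b$ supported in an annulus and put

$$g(x)=\sum_{n\in\mathbb Z}2^n\,\omega(2^n)\,b(2^{-n}x).$$

The modulus now enters only through constant coefficients, so it need not be concave, subadditive, or even continuous away from $0$. The supports have bounded overlap, so it is enough to estimate a single term, and this is done by scaling.

Apart from elementary calculus, the proof uses only the Hahn–Banach theorem and the continuity of finite lower semicontinuous convex functions. Two small improvements come at no cost. The domain may be unbounded in the Lipschitz version (compare [6, Remark 5.11]). Also, $t^\alpha$ may be replaced by any modulus with $\varphi(t)/t^\beta$ nonincreasing, a condition taken from [1].

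Both of our devices have classical origins. The identity (5) is a form of the relation $\Delta_{2h}=2\Delta_h+\Delta_h^2$ between differences, which underlies Marchaud's inequality [8]. The dyadic sum is Whitney's construction [12] for a one-point set, and rescaled bumps are used to build $C^1$ supporting functions in [5, Chapter VIII]. What we add is that together they give the required modulus directly. The existence of the bump function and of subgradients, and the converse implication, are known. We prove them too, so that no result of [6] is used.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $\Omega\subset X$ is a nonempty open convex set, and derivatives are Fréchet derivatives. As in [6], $\mathcal M$ is the class of nondecreasing functions $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=\lim_{t\to0+}\varphi(t)=0$. A derivative $g'$ *has modulus* $\varphi$ if $\|g'(x)-g'(y)\|\le\varphi(\|x-y\|)$ for all $x,y$ in its domain.

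**Definition 2.1.** A function $f:\Omega\to\mathbb R$ is *semiconvex with modulus* $\varphi\in\mathcal M$ if it is continuous and, for all $x,y\in\Omega$ and $\lambda\in[0,1]$,

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\lambda(1-\lambda)\|x-y\|\,\varphi(\|x-y\|).\tag{1}$$

**Definition 2.2.** Let $0<\beta\le1$. We call $X$ *$(1+\beta)$-smoothable* if it has an equivalent norm $N$ with modulus of smoothness of power type $1+\beta$. This means that, for some $K_0>0$,

$$N(u+\tau v)+N(u-\tau v)-2\le K_0\tau^{1+\beta}\quad\text{whenever }N(u)=N(v)=1,\ \tau>0.$$

This hypothesis is needed only for the following standard fact (cf. [5, Lemma IV.5.1 and Section V.3]).

**Lemma 2.3.** *If $X$ is $(1+\beta)$-smoothable, then there are a differentiable function $b:X\to[0,1]$ and constants $k\in\mathbb N$, $M>0$ such that*

(i) *$b(x)=1$ if $1/2\le\|x\|\le1$, and $b(x)=0$ unless $2^{-k}<\|x\|<2^k$;*

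(ii) *$\|b'(x)-b'(y)\|\le M\min(1,\|x-y\|)^\beta$ for all $x,y\in X$.*

*Proof.* After multiplying $N$ by a constant, we have $4\|\cdot\|\le N\le c\|\cdot\|$ for some $c\ge4$. By homogeneity there is $K>0$ such that

$$N(x+h)+N(x-h)-2N(x)\le K\|h\|^{1+\beta}\quad\text{if }N(x)\ge1,\ h\in X.$$

For each $x$ choose $j_x\in X^*$ with $j_x\le N$ and $j_x(x)=N(x)$. The function $N-j_x$ is nonnegative, vanishes at $x$, and has the same second differences as $N$. Hence

$$0\le N(z)-j_x(z)\le K\|z-x\|^{1+\beta}\quad\text{if }N(x)\ge1,\ z\in X.\tag{2}$$

In particular $N'(x)=j_x$ if $N(x)\ge1$. If also $N(y)\ge1$ and $t:=\|x-y\|>0$, then (2) gives $|j_x-j_y|\le K(2t)^{1+\beta}$ on the ball with center $x$ and radius $t$. Thus $\|j_x-j_y\|\le4Kt^\beta$.

Take a $C^2$ function $\chi:\mathbb R\to[0,1]$ with compact support in $(1,\infty)$ and with $\chi=1$ on $[2,c]$. Then $b:=\chi\circ N$ satisfies (i) for large $k$, and $b'(x)=\chi'(N(x))j_x$ for every $x$. So $b'$ is bounded, which gives (ii) for $\|x-y\|\ge1$. For $t=\|x-y\|<1$ and $N(x)\le N(y)$, write

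$$b'(x)-b'(y)=\chi'(N(x))\,(j_x-j_y)+\big(\chi'(N(x))-\chi'(N(y))\big)\,j_y.$$

The first term vanishes unless $N(x)>1$, so it is $O(t^\beta)$. The second is $O(t)$. Both bounds are uniform in $x$ and $y$, and (ii) follows. □

We also recall a classical consequence of Baire's theorem [9, Proposition 3.3].

**Fact 2.4.** *A lower semicontinuous convex function $F:X\to(-\infty,\infty]$ is continuous on every open set on which it is finite.*

## 3. Subgradients and the doubling inequality

The existence of the functionals $p_a$ below is due to Rolewicz [11], and to Jourani [7] for power moduli. We obtain it by the usual argument for convex functions. The point of the lemma is the inequality $\omega(2t)\le2\omega(t)$.

**Lemma 3.1.** *Let $f$ be semiconvex on $\Omega$ with modulus $\varphi\in\mathcal M$. Then there are $p_a\in X^*$, $a\in\Omega$, and $\omega\in\mathcal M$ such that $\omega\le\varphi$, $\omega(2t)\le2\omega(t)$ for all $t\ge0$, and*

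$$f(a+h)\ge f(a)+p_a(h)-\|h\|\,\omega(\|h\|)\quad\text{whenever }a,\,a+h\in\Omega.\tag{3}$$

*If $f$ is $L$-Lipschitz, then moreover $\|p_a\|\le L$ and $\omega\le2L$.*

*Proof.* Fix $a\in\Omega$ and consider the positively homogeneous function

$$d(h):=\limsup_{s\to0+}\frac{f(a+sh)-f(a)}{s},\qquad h\in X.$$

Inequality (1) with $x=a+h$, $y=a$ and $\lambda\to0+$ gives

$$d(h)\le f(a+h)-f(a)+\|h\|\,\varphi(\|h\|)\quad\text{if }a+h\in\Omega.\tag{4}$$

So $d<\infty$ on $X$. Inequality (1) with $x=a+2su$, $y=a+2sv$, $\lambda=1/2$ and $s\to0+$ gives $d(u+v)\le d(u)+d(v)$. Taking $v=-u$ shows that $d>-\infty$. By the Hahn–Banach theorem there is a linear functional $p_a\le d$. By (4) it is bounded above near $0$, so $p_a\in X^*$.

For $a,a+h\in\Omega$ put $R(a,h):=f(a)+p_a(h)-f(a+h)$. Let $\omega(t)$ be the least $c\ge0$ such that $R(a,h)\le c\|h\|$ for all such $a,h$ with $\|h\|\le t$. By (4), $\omega\le\varphi$. Clearly $\omega\in\mathcal M$ and (3) holds.

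If $a,a+2h\in\Omega$, then $a+h\in\Omega$ and

$$R(a,2h)=2R(a,h)+R(a+h,h)+R(a+h,-h).\tag{5}$$

For $\|h\|\le t$ the right-hand side is at most $4\|h\|\,\omega(t)=2\omega(t)\,\|2h\|$. Hence $\omega(2t)\le2\omega(t)$.

If $f$ is $L$-Lipschitz, then $p_a(h)\le d(h)\le L\|h\|$, and so $R(a,h)\le2L\|h\|$. □

## 4. Representation by smooth functions and extension

The first lemma is essentially well known (cf. [2, Propositions 2.1.2 and 2.1.5]). It holds in every Banach space.

**Lemma 4.1.** *Let $g_a$, $a\in A$, be differentiable functions on $\Omega$ whose derivatives have a common modulus $\eta\in\mathcal M$. If $f:=\sup_{a\in A}g_a$ is finite on $\Omega$, then $f$ is semiconvex with modulus $2\eta$.*

*Proof.* Fix $z\in\Omega$. The function $F(x):=\sup_{a\in A}\big(g_a(z)+g_a'(z)(x-z)\big)$ is convex and lower semicontinuous on $X$. By the mean value theorem,

$$|F(x)-f(x)|\le\|x-z\|\,\eta(\|x-z\|),\qquad x\in\Omega.$$

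So $F$ is finite on $\Omega$, hence continuous there by Fact 2.4, and therefore $f$ is continuous at $z$.

Now let $z=\lambda x+(1-\lambda)y$ with $x,y\in\Omega$ and $\lambda\in[0,1]$, and put $t:=\|x-y\|$. Then $\|x-z\|=(1-\lambda)t$ and $\|y-z\|=\lambda t$, so

$$f(z)=F(z)\le\lambda F(x)+(1-\lambda)F(y)\le\lambda f(x)+(1-\lambda)f(y)+2\lambda(1-\lambda)\,t\,\eta(t).\qquad\square$$

**Lemma 4.2.** *Let $X$ be $(1+\beta)$-smoothable. There is $D>0$ with the following property. For every $\omega\in\mathcal M$ there is a differentiable function $g$ on $X$ such that $g(0)=0$, $g'(0)=0$ and, for all $x,y\in X$,*

$$g(x)\ge\|x\|\,\omega(\|x\|),\qquad\|g'(x)-g'(y)\|\le D\,\sup_{r>0}\ \omega(r)\min\Big(1,\frac{\|x-y\|}{r}\Big)^{\beta}.\tag{6}$$

*Proof.* Take $b$, $k$, $M$ from Lemma 2.3. With $r$ running over the numbers $2^n$, $n\in\mathbb Z$, put

$$g(x):=\sum_r r\,\omega(r)\,b(x/r).$$

Then $g(0)=0$. For $x\ne0$, the term with $r/2<\|x\|\le r$ gives the first inequality in (6).

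Since $b\ge0$, its derivative vanishes wherever $b$ does. So $b(x/r)$ and $b'(x/r)$ both vanish unless $2^{-k}\|x\|<r<2^k\|x\|$, which holds for at most $2k$ values of $r$. It follows that the sum is locally finite on $X\setminus\{0\}$, and that

$$0\le g(x)\le2k\cdot2^k\|x\|\,\omega(2^k\|x\|)=o(\|x\|)\quad\text{as }x\to0.$$

Thus $g'(0)=0$, and $g'(x)=\sum_r\omega(r)\,b'(x/r)$ for every $x\in X$, including $x=0$. Consequently

$$g'(x)-g'(y)=\sum_r\omega(r)\big(b'(x/r)-b'(y/r)\big).$$

This sum has at most $4k$ nonzero terms. Applying Lemma 2.3(ii) to each of them gives (6) with $D:=4kM$. □

The next theorem contains [6, Theorem 5.8].

**Theorem 4.3.** *Let $0<\beta\le1$, let $X$ be a $(1+\beta)$-smoothable Banach space, and let $\varphi\in\mathcal M$. Assume that*

(a) *$\beta=1$, or*

(b) *$\varphi(t)/t^\beta$ is nonincreasing on $(0,\infty)$, as is the case for $\varphi(t)=t^\alpha$ with $0<\alpha\le\beta$.*

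*For a real function $f$ on a nonempty open convex set $\Omega\subset X$, the following are equivalent.*

(i) *For some $C>0$, $f$ is semiconvex with modulus $C\varphi$.*

(ii) *For some $C_1>0$, $f$ is the pointwise maximum of a family of differentiable functions on $\Omega$ whose derivatives all have modulus $C_1\varphi$.*

(iii) *For some $C_2>0$, $f$ is the pointwise supremum of a family of differentiable functions on $\Omega$ whose derivatives all have modulus $C_2\varphi$.*

*The three statements remain equivalent if $f$ is required to be Lipschitz in* (i) *and the families are required to be equi-Lipschitz in* (ii) *and* (iii). *This holds whether or not $\Omega$ is bounded.*

*Proof.* In both versions (ii) ⇒ (iii) is trivial. The implication (iii) ⇒ (i) follows from Lemma 4.1 and, in the Lipschitz version, from the fact that a finite-valued supremum of $L$-Lipschitz functions is $L$-Lipschitz.

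Assume (i). Take $p_a$ and $\omega\le C\varphi$ from Lemma 3.1, take $g$ from Lemma 4.2, and put

$$g_a(x):=f(a)+p_a(x-a)-g(x-a),\qquad a\in\Omega,\ x\in X.\tag{7}$$

Then $g_a(a)=f(a)$, and $g_a\le f$ on $\Omega$ by (3) and (6). So $f=\max_{a\in\Omega}g_a$ on $\Omega$. By (6), every $g_a'$ has modulus $2CD\varphi$ on $X$ once we know that

$$\omega(r)\min(1,t/r)^\beta\le2C\varphi(t)\quad\text{for all }r,t>0.$$

For $r\le t$ this is clear, so let $r>t$.

- In case (a), choose $n\in\mathbb N$ with $2^{n-1}t<r\le2^nt$. The doubling inequality gives $\omega(r)\le2^n\omega(t)\le(2r/t)\,C\varphi(t)$.
- In case (b), $\omega(r)(t/r)^\beta\le C\varphi(r)(t/r)^\beta\le C\varphi(t)$.

This proves (ii) with $C_1=2CD$.

If $f$ is $L$-Lipschitz, then $\|p_a\|\le L$ and $\omega\le2L$. So (6) with $y=0$ gives $\|g'(x)\|\le2DL$, and every $g_a$ is $(1+2D)L$-Lipschitz on $X$. □

The functions (7) are defined on all of $X$. As in [6], this yields an extension theorem. It is [6, Theorem 5.10] without the assumption that $\Omega$ is bounded.

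**Corollary 4.4.** *Let $X$, $\varphi$ and $\Omega$ satisfy the assumptions of Theorem 4.3, and let $D$ be the constant of Lemma 4.2. Every Lipschitz function on $\Omega$ that is semiconvex with modulus $\varphi$ extends to a Lipschitz function on $X$ that is semiconvex with modulus $4D\varphi$.*

*Proof.* Let $f$ be such a function. The functions (7) are equi-Lipschitz on $X$, and their supremum equals $f$ on $\Omega$. So this supremum is finite and Lipschitz on $X$. Apply Lemma 4.1 on $X$ with $\eta=2D\varphi$. □

**Remark 4.5.** The qualitative results [6, Theorems 5.5 and 5.7] follow in the same way. By Pisier's theorem [10], every superreflexive space is $(1+\beta)$-smoothable for some $\beta\in(0,1]$. If $\Omega$ is bounded, then the function $\omega$ defined in the proof of Lemma 3.1 is bounded by $B:=\varphi(\operatorname{diam}\Omega)$. Separate the cases $r\le\sqrt t$ and $r>\sqrt t$ in (6), as in [6, Lemma 5.3(ii)]. This shows that the derivatives of the functions (7) have the common modulus $D\max\big(\omega(\sqrt t),Bt^{\beta/2}\big)$, which belongs to $\mathcal M$. The rest of the argument is unchanged.
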